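# Sharp dimension-free local convergence rates of Broyden's method under singular value decay

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Broyden's method near a regular root of a mapping with Lipschitz derivative, in $\mathbb{R}^n$ or in a Hilbert space. The initial point is close to the root, and the relative error $E_0$ of the initial Jacobian approximation is small in the operator norm. Suppose that the singular values of $E_0$ are bounded by a nonincreasing positive sequence with $\mu_j\le D\mu_{2j}$. We prove that $k$ iterations reduce the error by the factor $C^k\mu_1\cdots\mu_k$, where $C$ does not depend on the dimension. For decay like $j^{-\alpha}$ this gives the rate $(Ck^{-\alpha})^k$ for every $\alpha>0$, whereas the known dimension-free rates stop at $(Ck^{-1/2})^k$. Up to the value of $C$, no deterministic method that evaluates the mapping once per iteration is faster in the dimension-free worst case. For decay like $\exp(-bj^\gamma)$ we obtain the rate $\exp(-\eta k^{1+\gamma})$, which is optimal up to the value of $\eta$. The rates also hold for the Broyden–like method if unit updating parameters occur with bounded gaps. The proofs rest on an inequality for the volumes spanned by consecutive steps. We apply the results to mixed linear–nonlinear systems with inexact initialization and to semilinear elliptic equations.

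**Keywords** Broyden's method · Broyden–like method · superlinear convergence · singular values · mesh independence · lower complexity bounds

**Mathematics Subject Classification (2010)** 47J25 · 65H10 · 65J15 · 90C53

## 1 Introduction

This work determines how fast Broyden's method converges locally when the dimension is large and the singular values of the initial Jacobian error decay. For polynomial decay it turns out that the method needs, in the worst case and to leading order, no more function evaluations than any other deterministic method.

Let $U$ and $Y$ be real Hilbert spaces, for instance $U=Y=\mathbb{R}^n$. Let $F:U\to Y$ have a root $\bar u$ at which $A:=F'(\bar u)$ is invertible. We consider the following iteration [10, 12], which is Broyden's method [1] if $(\sigma_k)\equiv1$.

---

**Algorithm BL:** Broyden–like method

**Input:** $u^0\in U$ and a bounded invertible $B_0:U\to Y$

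**for** $k=0,1,2,\dots$ **do**

1. Solve $B_ks^k=-F(u^k)$ and set $u^{k+1}:=u^k+s^k$.
2. Choose $\sigma_k\in(0,2)$.
3. If $s^k=0$, set $B_{k+1}:=B_k$. Otherwise set $B_{k+1}:=B_k+\sigma_kF(u^{k+1})\,(s^k)^T/\|s^k\|^2$.

---

This is the usual update, since $F(u^{k+1})=F(u^{k+1})-F(u^k)-B_ks^k$. A run that hits a root remains there. We measure errors by
$$e^k:=u^k-\bar u\qquad\text{and}\qquad E_k:=A^{-1}B_k-I .$$

Two kinds of local rates are known for Broyden's method. The first depends on the dimension. Gay [3] proved termination within $2n$ steps on regular linear systems and deduced $2n$-step q-quadratic convergence. Mannel [10, 11] showed that if $n-d$ equations are affine and the corresponding rows of $B_0$ are exact, then the method runs in a space of dimension $d$, and $2n$ can be replaced by $2d$. His experiments indicate that this gain is lost if the rows are not exact. Results of this kind give no information before iteration $2n$, respectively $2d$.

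The second kind is free of the dimension and has the form
$$\|e^k\|\le\Big(\frac{C}{\sqrt k}\Big)^k\|e^0\|,\tag{1}$$
where $C$ involves the Frobenius norm of $E_0$, see Griewank [5] and Lin, Ye and Zhang [9].

In Mannel's setting all $E_k$ have rank at most $d$. In discretized differential and integral equations $E_0$ typically has full rank, but its singular values decay, often much faster than a finite Frobenius norm requires. We ask what takes the place of $d$ in this situation, and whether Broyden's method profits from the decay beyond (1). Our answer has three parts.

The first part treats affine $F$. Let $\mu_1\ge\mu_2\ge\dots$ bound the singular values of $E_0$ and let $\bar\mu_i:=(\mu_1\cdots\mu_i)^{1/i}$. Provided the $B_k^{-1}$ are bounded, $2m$ steps of Broyden's method reduce the error by the factor $C^m(\bar\mu_1\cdots\bar\mu_m)^2$, cf. Theorem 1 and Corollary 2. No regularity of $(\mu_j)$ is needed here. Finite termination for $E_0$ of finite rank is a special case.

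The second part contains the main result, Theorem 3. Let $F'$ be Lipschitz at $\bar u$ and let $\|e^0\|$ and the operator norm $\|E_0\|$ be small in the sense of (7). If $0<\mu_j\le D\mu_{2j}$ for all $j$, then
$$\|e^k\|\le C^k\,\mu_1\mu_2\cdots\mu_k\,\|e^0\|\qquad\forall k\ge1,\tag{2}$$
with $C$ independent of the dimension. In particular, an initial error in the Schatten class of order $p$ yields the rate $(Ck^{-1/p})^k$ for every $p\in(0,\infty)$, and (1) is the case $p=2$. Decay like $\exp(-bj^\gamma)$ yields the rate $\exp(-\eta k^{1+\gamma})$. The decay is required of $E_0$ only. We assume neither compactness of the nonlinear part of $F$ nor linear independence of the steps. The results cover Algorithm BL if unit parameters occur with bounded gaps.

The third part shows that (2) cannot be improved, except for the value of $C$, by any deterministic method that evaluates $F$ once per iteration, cf. Theorem 4. This class includes Anderson acceleration and Jacobian-free Newton–Krylov methods when every evaluation is counted.

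The local theory of Broyden's method goes back to [2]. Superlinear convergence in Hilbert space under compactness assumptions on $E_0$ is established in [5, 8, 17]. The closest work is Griewank's analysis by means of singular values [5], see also the survey [6]. The arguments behind (1) bound sums of squares of the reduction factors. They suit slow decay, and we claim no novelty for the exponent if $\mu_j\sim j^{-\alpha}$ with $\alpha<1/2$. A bound on a sum of squares cannot, however, push the mean reduction factor below the order $k^{-1/2}$. To our knowledge, no dimension-free rate beyond (1) was available for Broyden's method without a rank restriction. The faster rates in [19] concern variants that use derivative information, and they depend on $n$.

For linear equations, bounds by singular values are known for conjugate gradients [18], and a product bound like (2) is known for GMRES [13]. These methods minimize over a Krylov space, which Broyden's method does not. Our volume inequality is a quantitative counterpart of the rank arguments in [3, 4, 15]. The comparison with the linearized problem is an idea of Gay [3], and the lower bound uses the adversary technique of Nemirovsky [14].

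Section 2 gathers the tools. Sections 3, 4 and 5 carry out the three parts, with two applications in section 4.3. Section 6 gives a summary.

**Notation** We write $v^Tw$ for the inner product and $\langle\cdot\rangle$ for the linear span. Operators are bounded and linear, and $\|M\|$ is the operator norm. We set $P(v):=vv^T/\|v\|^2$ for $v\ne0$ and $P(0):=0$. The singular values of an operator $M$ are
$$a_j(M):=\inf\{\|M-R\|:\operatorname{rank}R<j\},\qquad j\ge1 .$$
The letter $\mu$ always denotes a nonincreasing sequence $(\mu_j)_{j\ge1}$ of nonnegative numbers. Its geometric means $\bar\mu_j:=(\mu_1\cdots\mu_j)^{1/j}$ are nonincreasing, too.

## 2 Preliminaries

### 2.1 Singular values and volumes

We use the standard inequalities [16]
$$a_{i+j-1}(M+M')\le a_i(M)+a_j(M'),\qquad a_{i+j-1}(MM')\le a_i(M)\,a_j(M'),\tag{3}$$
where $a_1(M)=\|M\|$. For $x^1,\dots,x^m\in U$ let $\operatorname{vol}(x^1,\dots,x^m)$ be the square root of their Gram determinant. It does not change if a linear combination of the other vectors is added to one of them. The following facts are classical; for the first, cf. [7].

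**Lemma 1** *Let $x^0,\dots,x^m\in U$.*

1) *For every operator $M$ on $U$ we have*
$$\operatorname{vol}(Mx^1,\dots,Mx^m)\le a_1(M)\cdots a_m(M)\operatorname{vol}(x^1,\dots,x^m).$$

2) *With $Q:=I-P(x^0)$ we have*
$$\operatorname{vol}(x^0,\dots,x^m)=\|x^0\|\operatorname{vol}(Qx^1,\dots,Qx^m)\le\|x^0\|\operatorname{vol}(x^1,\dots,x^m).$$

*Proof* In 1) we may assume that the vectors are linearly independent. The quotient of the two volumes is then the product of the $m$ singular values of the restriction of $M$ to their span, and these do not exceed $a_1(M),\dots,a_m(M)$. The equality in 2) follows by subtracting multiples of $x^0$ from the other vectors. The inequality is 1) for $M=Q$. $\square$

### 2.2 Regular runs of the Broyden–like method

**Assumption 1** *The mapping $F$ is Fréchet differentiable on an open ball $\mathcal B$ with center $\bar u$, we have $F(\bar u)=0$, and $A=F'(\bar u)$ is invertible. There is $L\ge0$ such that $\|A^{-1}F'(u)-I\|\le L\|u-\bar u\|$ for all $u\in\mathcal B$.*

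Replacing $F$ by $A^{-1}F$ and $B_k$ by $A^{-1}B_k$ changes neither $u^k$ nor $E_k$. In the proofs up to and including section 4.2 we therefore assume $Y=U$ and $A=I$.

By the mean value inequality, the remainder $\rho(u):=F(u)-(u-\bar u)$ then satisfies
$$\|\rho(u)-\rho(v)\|\le L\max\{\|u-\bar u\|,\|v-\bar u\|\}\,\|u-v\|\qquad\forall u,v\in\mathcal B .\tag{4}$$
In particular, $\|\rho(u)\|\le L\|u-\bar u\|^2$. From $F(u^{k+1})=-E_ks^k+\rho(u^{k+1})-\rho(u^k)$ we obtain
$$E_{k+1}=E_k\big(I-\sigma_kP(s^k)\big)+R_k,\qquad\|I-\sigma_kP(s^k)\|\le1,\tag{5}$$
where $R_k:=\sigma_k(\rho(u^{k+1})-\rho(u^k))(s^k)^T/\|s^k\|^2$ if $s^k\neq0$ and $R_k:=0$ otherwise. If $u^k\in\mathcal B$ and $\|e^{k+1}\|\le\|e^k\|$, then (4) gives
$$\operatorname{rank}R_k\le1\qquad\text{and}\qquad\|R_k\|\le2L\|e^k\| .\tag{6}$$

**Definition 1** Let Assumption 1 hold and let $\Gamma\ge1$. A run of Algorithm BL is called *$\Gamma$-regular* iff $u^0\in\mathcal B$, $L\|e^0\|\le\Gamma$, and for all $k\ge0$ the operator $B_k$ is invertible with
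$$\|E_k\|\le\Gamma,\qquad\|B_k^{-1}A\|\le\Gamma,\qquad\|e^{k+1}\|\le\tfrac12\|e^k\| .$$

Every tail of a $\Gamma$-regular run is $\Gamma$-regular. The bounded deterioration argument of [2] shows that the usual local assumptions produce regular runs.

**Lemma 2** *Let Assumption 1 hold and let*
$$u^0\in\mathcal B\qquad\text{and}\qquad\|E_0\|+4L\|e^0\|\le\tfrac14 .\tag{7}$$
*Then Algorithm BL is well-defined and its run is $2$-regular for every choice of $(\sigma_k)$.*

*Proof* Suppose that $u^k\in\mathcal B$ and $\|E_k\|+4L\|e^k\|\le\frac14$. Then $B_k=I+E_k$ is invertible with $\|B_k^{-1}\|\le\frac43$. The identity $e^{k+1}=B_k^{-1}(E_ke^k-\rho(u^k))$ yields $\|e^{k+1}\|\le\frac13\|e^k\|$. By (5) and (6) we have
$$\|E_{k+1}\|+4L\|e^{k+1}\|\le\|E_k\|+4L\|e^k\|,$$
so the claim follows by induction. $\square$

Each iteration adds to $E_k$ a perturbation of rank one whose size is proportional to the current error. Hence the decay of the singular values is largely preserved, an observation in the spirit of [5].

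**Lemma 3** *In a $\Gamma$-regular run we have for all $k\ge0$ and $j\ge1$*
$$a_j(E_k)\le a_{\lceil j/2\rceil}(E_0)+4L\|e^{\lfloor j/2\rfloor}\| .$$

*Proof* By (5) we can write $E_k=E_0X_0+\sum_{i<k}R_iX_{i+1}$ with operators $X_i$ of norm at most one. Let $l:=\lfloor j/2\rfloor$. By (6), the terms with $i<l$ sum to an operator of rank at most $l$. The terms with $i\ge l$ have total norm at most $2L\sum_{i\ge l}\|e^i\|\le4L\|e^l\|$. Since $j-l=\lceil j/2\rceil$, the claim follows from (3). $\square$

## 3 Behavior of the Broyden–like method on affine systems

The next lemma is the core of the paper. It follows the volume spanned by $m$ consecutive vectors of a sequence. Shifting such a window by one index multiplies its volume by at most $\mu_1\cdots\mu_m$. This alone says little about the lengths of the vectors, because they may be nearly dependent. The secant equation, which is hypothesis (iii), converts near dependence into smallness of later vectors.

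**Lemma 4** *Let $K\ge1$ and let $\mathcal J\subset\{1,\dots,K-2\}$ contain no two consecutive integers. Let $x^0,\dots,x^K\in U$, and let $M_0,\dots,M_{K-1}$ be operators on $U$ with $a_j(M_k)\le\mu_j$ for all $j$ and $k$. Suppose that*

(i) *$M_kx^k=x^{k+1}$ for $0\le k\le K-1$,*

(ii) *the range of $M_{k+1}-M_k$ is contained in $\langle x^{k+1}\rangle$ for $0\le k\le K-2$,*

(iii) *$M_{k+1}x^k=0$ for $k\in\mathcal J$.*

*Then, with $m(l):=1+\#\{k\in\mathcal J:k>l\}$,*
$$\|x^K\|\le\Big(\prod_{l=0}^{K-1}\bar\mu_{m(l)}\Big)\|x^0\| .$$

*Proof* By continuity we may assume that all $\mu_j$ are positive. Set $\pi_m:=\mu_1\cdots\mu_m$. For $k\ge0$ and $m\ge1$ with $k+m-1\le K$ define
$$W(k,m):=\operatorname{vol}(x^k,\dots,x^{k+m-1}),\qquad V(k,m):=\Big(\frac{W(k,m)}{\pi_1\cdots\pi_{m-1}}\Big)^{1/m}.$$
Thus $V(k,1)=\|x^k\|$. We first establish three inequalities, each valid whenever its terms are defined.

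Let $k\le t\le K-1$. By (ii) the range of $M_t-M_k$ lies in $\langle x^{k+1},\dots,x^t\rangle$, so (i) gives $M_kx^t\in x^{t+1}+\langle x^{k+1},\dots,x^t\rangle$. Hence
$$W(k+1,m)=\operatorname{vol}(M_kx^k,\dots,M_kx^{k+m-1}).\tag{8}$$
Lemma 1 1) yields $W(k+1,m)\le\pi_mW(k,m)$, that is,
$$V(k+1,m)\le\bar\mu_mV(k,m).\tag{9}$$

By Lemma 1 2) we have $W(k,m+1)\le\|x^k\|W(k+1,m)\le\|x^k\|\pi_mW(k,m)$. Induction on $m$ shows
$$V(k,m)\le\|x^k\|.\tag{10}$$

Now let $k\in\mathcal J$ and $Q:=I-P(x^k)$. By (iii) we have $M_{k+1}=M_{k+1}Q$. Using (8) at the index $k+1$ and both parts of Lemma 1, we find
$$\|x^k\|\,W(k+2,m)\le\pi_m\|x^k\|\operatorname{vol}(Qx^{k+1},\dots,Qx^{k+m})=\pi_mW(k,m+1).$$
After division by $\pi_1\cdots\pi_{m-1}$ this reads
$$\|x^k\|\,V(k+2,m)^m\le\bar\mu_m^{2m}\,V(k,m+1)^{m+1}\qquad\text{for }k\in\mathcal J.\tag{11}$$

Let $\Phi_l:=\prod_{t=l}^{K-1}\bar\mu_{m(t)}$, with $\Phi_K:=1$. We prove for $l=K,K-1,\dots,0$ that
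$$\|x^K\|\le\Phi_l\,V\big(l,m(l-1)\big).\tag{12}$$
The right-hand side is defined because $m(l-1)-1\le K-l$. For $l=K$ there is equality, since $m(K-1)=1$.

Let $l<K$ and let (12) hold for all larger indices. From (12) at $l+1$, together with (9) and (10), we obtain
$$\|x^K\|\le\Phi_{l+1}V\big(l+1,m(l)\big)\le\Phi_lV\big(l,m(l)\big)\le\Phi_l\|x^l\|.\tag{13}$$
If $l\notin\mathcal J$, then $m(l-1)=m(l)$, and (13) contains (12).

If $l\in\mathcal J$, then $l+2\le K$ and $l+1\notin\mathcal J$. With $m:=m(l)$ we thus have
$$m(l+1)=m,\qquad m(l-1)=m+1,\qquad\Phi_l=\bar\mu_m^2\Phi_{l+2}.$$
We multiply the bound $\|x^K\|\le\Phi_l\|x^l\|$ from (13) by the $m$-th power of (12) at $l+2$ and apply (11). This gives
$$\|x^K\|^{m+1}\le\Phi_l\,\Phi_{l+2}^m\,\|x^l\|\,V(l+2,m)^m\le\Phi_l^{m+1}V(l,m+1)^{m+1},$$
which is (12). The assertion is (13) for $l=0$. $\square$

On affine systems the steps of Algorithm BL satisfy the hypotheses of Lemma 4 after rescaling.

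**Theorem 1** *Let $F$ be affine with invertible $A=F'$ and let $a_j(E_0)\le\mu_j$ for all $j$. Let $K\ge1$, and suppose that $B_0,\dots,B_K$ are invertible with $\|B_k^{-1}A\|\le\beta$, where $\beta\ge1$. Let $\mathcal J$ and $m(l)$ be as in Lemma 4 and let $\sigma_k=1$ for all $k\in\mathcal J$. Then*
$$\|e^K\|\le\kappa^{K+1}\Big(\prod_{l=0}^{K-1}\bar\mu_{m(l)}\Big)\|e^0\|,\qquad\text{where }\kappa:=\beta\,(1+2\beta\|E_0\|).$$

*Proof* We may assume $e^K\ne0$, so that $s^0,\dots,s^K$ are nonzero. As $R_k=0$, (5) implies $a_j(E_k)\le a_j(E_0)$. Therefore the operators
$$M_k:=B_k^{-1}E_k=I-B_k^{-1}$$
satisfy $a_j(M_k)\le\beta\mu_j$. For $k<K$ we have
$$E_ks^k=-e^{k+1}=B_{k+1}s^{k+1}\qquad\text{and}\qquad B_{k+1}-B_k=\sigma_ke^{k+1}\frac{(s^k)^T}{\|s^k\|^2}.\tag{14}$$
Applying the second identity to $s^{k+1}$ and using the first, we obtain $B_ks^{k+1}=\theta_kE_ks^k$. Thus
$$s^{k+1}=\theta_kM_ks^k,\qquad\text{where }\theta_k:=1+\sigma_k\frac{(s^k)^Ts^{k+1}}{\|s^k\|^2}.$$
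Here $\theta_k\ne0$ because $s^{k+1}\ne0$. Moreover, (14) yields $\|s^{k+1}\|\le\beta\|E_0\|\|s^k\|$, so $|\theta_k|\le\kappa/\beta$.

The vectors $x^k:=s^k/(\theta_0\cdots\theta_{k-1})$ satisfy (i). By (14), the range of
$$M_{k+1}-M_k=B_{k+1}^{-1}(B_{k+1}-B_k)B_k^{-1}$$
lies in $\langle B_{k+1}^{-1}e^{k+1}\rangle=\langle x^{k+1}\rangle$, which is (ii). If $\sigma_k=1$, then $E_{k+1}s^k=0$ by (5), which is (iii). Lemma 4, applied with the sequence $\beta\mu$, gives
$$\|s^K\|\le\kappa^K\Big(\prod_{l=0}^{K-1}\bar\mu_{m(l)}\Big)\|s^0\|.$$
The claim follows from $\|e^K\|=\|B_Ks^K\|\le(1+\|E_0\|)\|s^K\|$, from $\|s^0\|\le\beta\|e^0\|$, and from $\beta(1+\|E_0\|)\le\kappa$. $\square$

As a first consequence we extend the finite termination in [10, Theorem 7 1)] from $d=1$ to every $d$.

**Corollary 1** *Let $F$ be affine with invertible $F'$, let $d\ge1$ and $\operatorname{rank}E_0\le d$, and let all $B_k$ be invertible. Suppose that $\sigma_k=1$ at $d$ indices $1\le k_1<\dots<k_d$, no two of them consecutive. Then $u^{k_d+2}=\bar u$, whatever the other parameters are.*

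*Proof* Apply Theorem 1 with $K=k_d+2$, $\mathcal J=\{k_1,\dots,k_d\}$ and $\mu_j=a_j(E_0)$. Then $m(0)=d+1$ and $\bar\mu_{d+1}=0$. $\square$

From now on we require that unit parameters occur with bounded gaps.

**Assumption 2** *There is an integer $T\ge2$ such that among any $T-1$ consecutive parameters $\sigma_k$ at least one equals $1$.*

Broyden's method is the case $T=2$. For $t\ge1$ we set
$$\Psi_t(\mu):=\prod_{l=1}^t\bar\mu_{\lceil l/T\rceil}.$$
For Broyden's method we thus have $\Psi_{2m}(\mu)=(\bar\mu_1\cdots\bar\mu_m)^2$.

**Corollary 2** *Let $F$, $\mu$, $K$, $\beta$ and $\kappa$ be as in Theorem 1 and let Assumption 2 hold. Then $\|e^K\|\le\kappa^{K+1}\Psi_K(\mu)\|e^0\|$.*

*Proof* Let $k_0:=K$. For each $i\ge1$ with $iT<K$ choose $k_i\in\{k_{i-1}-T,\dots,k_{i-1}-2\}$ with $\sigma_{k_i}=1$. This is possible since, inductively, $k_{i-1}-T\ge K-iT\ge1$. Let $\mathcal J:=\{k_1,k_2,\dots\}$. From $k_i\ge K-iT$ we infer for $0\le l<K$ that
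$$m(l)\ge1+\#\{i\ge1:iT<K-l\}=\lceil(K-l)/T\rceil .$$
As $(\bar\mu_j)$ is nonincreasing, Theorem 1 gives the claim. $\square$

## 4 Convergence rates for nonlinear systems

### 4.1 The general result

Over any stretch of iterations the method either does as well as on an affine system or squares the error, up to a constant factor per iteration.

**Theorem 2** *Let Assumptions 1 and 2 hold, let the run be $\Gamma$-regular, and set $C_0:=200\,\Gamma^6$. Let $k\ge0$ and let $a_j(E_k)\le\mu_j$ for all $j$. Then*
$$\|e^{k+t}\|\le C_0^t\,\max\big\{\Psi_t(\mu),\,L\|e^k\|\big\}\,\|e^k\|\qquad\forall t\ge1 .$$

*Proof* Passing to a tail of the run, we may assume $k=0$. Let $\delta:=L\|e^0\|^2$. We may also assume
$$\|e^t\|>2\Gamma\,(11\Gamma^2)^t\,\delta,\tag{15}$$
since otherwise the claim holds. In particular, $e^0,\dots,e^t$ are nonzero.

Apply Algorithm BL to the linearization $u\mapsto u-\bar u$, with the same $u^0$, $B_0$ and $(\sigma_j)$, and mark the resulting quantities by a tilde. Set
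$$\Delta_j:=\|e^j-\tilde e^j\|+\|B_j-\tilde B_j\|\,\|e^j\|+\delta .$$
We show by induction for $j=0,\dots,t$ that $\tilde B_j$ is defined and invertible and that
$$\Delta_j\le(11\Gamma^2)^j\delta\qquad\text{and}\qquad\|\tilde B_j^{-1}\|\le2\Gamma .\tag{16}$$
Only the first inequality needs proof. Indeed, together with (15) and $\|e^j\|\ge\|e^t\|$ it gives $\|B_j-\tilde B_j\|\le1/(2\Gamma)$, and we know that $\|B_j^{-1}\|\le\Gamma$.

We have $\Delta_0=\delta$. Let (16) hold for some $j<t$. Regularity gives
$$\|e^{j+1}\|\le\tfrac12\|e^j\|\le\|s^j\|\le\tfrac32\|e^j\| .$$
From the identity
$$\tilde B_j(s^j-\tilde s^j)=(\tilde B_j-B_j)s^j-(e^j-\tilde e^j)-\rho(u^j)$$
we obtain $\|s^j-\tilde s^j\|\le3\Gamma\Delta_j$. Hence
$$\|e^{j+1}-\tilde e^{j+1}\|\le\|e^j-\tilde e^j\|+3\Gamma\Delta_j.\tag{17}$$

Next, (5) yields
$$B_{j+1}-\tilde B_{j+1}=(B_j-\tilde B_j)\big(I-\sigma_jP(\tilde s^j)\big)-\sigma_jE_j\big(P(s^j)-P(\tilde s^j)\big)+R_j .$$
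We have $\|P(s^j)-P(\tilde s^j)\|\le\|s^j-\tilde s^j\|/\|s^j\|$. For $\tilde s^j\ne0$ this holds because the left-hand side is the sine of the angle between the two steps, and for $\tilde s^j=0$ both sides equal one. With (6) it follows that
$$\|B_{j+1}-\tilde B_{j+1}\|\,\|e^{j+1}\|\le\|B_j-\tilde B_j\|\,\|e^j\|+6\Gamma^2\Delta_j+\delta.\tag{18}$$
Adding (17) and (18) gives $\Delta_{j+1}\le(2+3\Gamma+6\Gamma^2)\Delta_j\le11\Gamma^2\Delta_j$. This completes the induction.

By (15) and (16) we have $\|e^t-\tilde e^t\|\le\frac12\|e^t\|$, so $\|e^t\|\le2\|\tilde e^t\|$. Corollary 2 applies to the linearized run with $\beta=2\Gamma$ and $\kappa\le10\Gamma^3$. Since $2\kappa^{t+1}\le C_0^t$, the claim follows. $\square$

### 4.2 Polynomial and exponential decay

We come to the main result. By Lemma 2 it applies with $\Gamma=2$ whenever (7) holds.

**Theorem 3** *Let Assumptions 1 and 2 hold, let the run be $\Gamma$-regular, and let $a_j(E_0)\le\mu_j$ for all $j$.*

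1) *Suppose that $0<\mu_j\le D\mu_{2j}$ for all $j$. Then there are $C,C'>0$, depending only on $\Gamma$, $T$, $D$ and $\mu_1$, such that*
$$\|e^k\|\le C^k\mu_1\cdots\mu_k\,\|e^0\|\le(C'\mu_k)^k\,\|e^0\|\qquad\forall k\ge1 .$$

2) *Suppose that $\mu_j=c_0\exp(-bj^\gamma)$ with $c_0,b,\gamma>0$. Then there is $\eta>0$, depending only on $\Gamma$, $T$, $c_0$, $b$ and $\gamma$, such that*
$$\|e^k\|\le\exp(-\eta k^{1+\gamma})\,\|e^0\|\qquad\forall k\ge1 .$$

*Proof* Let $e^0\ne0$ and set $f_k:=\log(\|e^0\|/\|e^k\|)$, which may be $+\infty$. Regularity gives
$$f_k\ge k\log2\qquad\text{and}\qquad L\|e^k\|\le\Gamma\exp(-f_k).$$
All constants below depend only on the quantities listed in the respective statement.

In both parts we use induction on an index $K$. For an integer $N\ge2$, to be fixed, and $K\ge N$ we write $K=k+t$ with $t:=\lfloor K/N\rfloor$. Then
$$t\ge\frac K{2N},\qquad k\ge(N-1)t,\qquad k\ge\Big(1-\frac1N\Big)K\ge\frac K2.\tag{19}$$

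**Proof of 1):** Let $\alpha:=\log_2D\ge0$. Iterating the hypothesis and using $j!\ge(j/3)^j$, we find
$$\mu_i\le D\,(j/i)^\alpha\mu_j\quad\text{for }i\le j,\qquad\text{and}\qquad\bar\mu_j\le3^\alpha D\mu_j.\tag{20}$$
The latter bound proves the second inequality of the claim.

By (20) we have $\mu_j\ge\mu_1j^{-\alpha}/D$. Lemma 3 therefore shows that
$$a_j(E_k)\le D\mu_j+4\Gamma\,2^{-\lfloor j/2\rfloor}\le C_1\mu_j$$
for all $j$ and $k$. For $l\le t$, (20) gives $\bar\mu_{\lceil l/T\rceil}\le3^\alpha D^2(Tt/l)^\alpha\mu_t$, hence
$$\Psi_t(C_1\mu)\le\big(C_1(9T)^\alpha D^2\mu_t\big)^t .$$
Set $\lambda_j:=-\log\mu_j$. Theorem 2 now provides $c>0$ such that
$$f_{k+t}\ge f_k+\min\{t\lambda_t,\,f_k\}-ct\qquad\forall k\ge0,\ t\ge1.\tag{21}$$

Let $c_1:=\log(3^\alpha D^2)$. Fix $N$ with $(N-2)\log2\ge c+c_1$, and set
$$c_2:=\max\big\{c+\log(D(2N)^\alpha),\ \log(DN^\alpha/\mu_1)\big\}.$$
We claim that
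$$f_K\ge\sum_{j=1}^K(\lambda_j-c_2)\qquad\forall K\ge1,\tag{22}$$
which is the assertion with $C=\exp(c_2)$.

For $K<N$ all summands are nonpositive by (20), so (22) holds. Let $K\ge N$, let (22) hold for all smaller indices, and put $z:=\lambda_K-c_2$. By (19) and (20),
$$t\lambda_t\ge t\big(\lambda_K-\log(D(2N)^\alpha)\big)\ge t(z+c).$$
Since $K\le2k$, we have $\bar\mu_k\le3^\alpha D^2\mu_K$. Thus (22) at $k$ gives $f_k\ge k(z-c_1)$. Combining this with $f_k\ge k\log2$ and (19), we get
$$f_k\ge(N-1)\,t\max\{z-c_1,\log2\}\ge t(z-c_1)+(N-2)\,t\log2\ge t(z+c).$$
Now (21) yields $f_K\ge f_k+tz$. As $z\ge\lambda_j-c_2$ for all $j\le K$, this proves (22).

**Proof of 2):** We use an outer induction on $\lceil\gamma\rceil$. There is $\eta'>0$ with $f_l\ge\eta'l^\gamma$ for all $l\ge0$. For $\gamma\le1$ this follows from $f_l\ge l\log2$. For $\gamma>1$ it is the assertion for $\gamma-1$, which applies because $\mu_j\le c_0\exp(-bj^{\gamma-1})$.

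Lemma 3 therefore provides $C_2,b_1>0$ such that
$$a_j(E_k)\le\mu_j':=C_2\exp(-b_1j^\gamma)\qquad\text{for all }j\text{ and }k.$$
Using $\sum_{j\le i}j^\gamma\ge i^{1+\gamma}/(1+\gamma)$ twice, we find
$$\Psi_t(\mu')\le C_2^t\exp(-b_2t^{1+\gamma}),\qquad\text{where }b_2:=\frac{b_1}{(1+\gamma)^2T^\gamma}.$$
By Theorem 2 there is $c>0$ such that
$$f_{k+t}\ge f_k+\min\{b_2t^{1+\gamma},\,f_k\}-ct\qquad\forall k\ge0,\ t\ge1.\tag{23}$$

Fix $N\ge2$ and then $K_0\ge N$ such that
$$(N-1)\log2\ge2c,\qquad\frac32\Big(1-\frac1N\Big)^{1+\gamma}\ge1,\qquad b_2\Big(\frac{K_0}{2N}\Big)^\gamma\ge2c .$$
Set $\eta:=\min\{K_0^{-\gamma}\log2,\ \frac12b_2(2N)^{-1-\gamma}\}$. We show $f_K\ge\eta K^{1+\gamma}$ for all $K$.

For $K\le K_0$ this follows from $f_K\ge K\log2$. For $K>K_0$, (19) and the choice of $N$ and $K_0$ show that $ct$ is at most half of the minimum in (23). With the induction hypothesis at $k$ and (19) we conclude that
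$$f_K\ge\min\Big\{\frac12b_2t^{1+\gamma},\ \frac32f_k\Big\}\ge\eta K^{1+\gamma}.\qquad\square$$

*Remark 1*

1) The sequence $\mu_j=c_0j^{-\alpha}$ satisfies the hypothesis of 1) with $D=2^\alpha$ and gives the rate $(Ck^{-\alpha})^k$. If $\sum_ja_j(E_0)^p\le c_0^p$, then $a_j(E_0)\le c_0j^{-1/p}$. This proves the statement on Schatten classes in the introduction.

2) If $E_0$ has finite rank, then 2) holds for every $\gamma$. The error then decays faster than $\exp(-k^\gamma)$ for each $\gamma$, even if $U$ is infinite-dimensional and no equation is affine.

3) Smallness of $E_0$ serves only to ensure regularity. Suppose that a run converges q-superlinearly to $\bar u$ with $\sup_k\|B_k^{-1}\|<\infty$. By (5) and (6), some tail is $\Gamma$-regular for some $\Gamma$. The initial error of this tail differs from $E_0$ by an operator of finite rank, which preserves both types of decay up to constants. Hence both rates hold for large $k$, with constants that depend on the run.

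4) The bound in 1) needs some restriction on $\mu$. For $U=\mathbb{R}$ we could otherwise take $\mu_2=0$, but the secant method does not terminate on general nonlinear equations.

5) Assumption 2 cannot be omitted from 2). Take $U=\mathbb{R}$, $F(u)=u$, $E_0=\frac14$ and $(\sigma_k)\equiv\sigma\ne1$. Then $E_k=(1-\sigma)^kE_0$ and $e^{k+1}=E_ke^k/(1+E_k)$. Thus $f_k=O(k^2)$, and 2) fails for $\gamma>1$.

### 4.3 Application to two classes of problems

#### 4.3.1 Mixed systems without exact initialization

Let $U=Y=\mathbb{R}^n$, let $1\le d<n$, and let the components $F_{d+1},\dots,F_n$ be affine. Let $Z$ consist of the last $n-d$ rows of $B_0-F'(\bar u)$. The exact initialization of [10, 11] is the case $Z=0$.

**Corollary 3** *In this setting let Assumption 1 hold, let $(\sigma_k)\equiv1$, and let the run be $\Gamma$-regular.*

1) *For $t:=2(d+\operatorname{rank}Z)+1$ we have $\|e^{k+t}\|\le C_0^tL\|e^k\|^2$ for all $k\ge0$.*

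2) *If $\tau:=\|A^{-1}\|\|Z\|\le1$, then for all $k\ge0$ and $m>d$*
$$\|e^{k+2m}\|\le(\Gamma C_0)^{2m}\max\big\{\tau^{\,2m-2d-2d\log(m/d)},\ L\|e^k\|\big\}\,\|e^k\| .$$

*Proof* The last $n-d$ rows $Z_k$ of $B_k-A$ obey $Z_{k+1}=Z_k(I-P(s^k))$. Hence $a_{d+j}(E_k)\le\|A^{-1}\|a_j(Z)$ for all $j$ and $k$. In particular, $\operatorname{rank}E_k\le d+\operatorname{rank}Z$. Theorem 2 with $\mu_j=a_j(E_k)$ gives 1), because $\Psi_t(\mu)=0$.

For 2) we take $\mu_j=\Gamma$ for $j\le d$ and $\mu_j=\Gamma\tau$ for $j>d$. Then $\bar\mu_i=\Gamma\tau^{1-d/i}$ for $i>d$. The claim follows from Theorem 2 and $\sum_{d<i\le m}1/i\le\log(m/d)$. $\square$

For $Z=0$, part 1) recovers the $2d$-step result of [11] up to one step. Part 2) shows what remains if $Z$ is small but has full rank. Up to constants, and until the error is squared, each of $2m$ iterations gains the factor $\tau$, with a total deficit of at most $2d+2d\log(m/d)$ iterations. The dimension $n$ does not enter.

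#### 4.3.2 Semilinear elliptic equations

Let $\Omega\subset\mathbb{R}^\nu$ with $\nu\le3$ be a bounded domain. Let $U=H_0^1(\Omega)$ with norm $\|\nabla u\|_{L^2}$, let $Y=U^*$, and consider
$$F(u)=-\Delta u+g(u)-h,$$
where $h\in Y$ and $g\in C^2(\mathbb{R})$ satisfies $0\le g'\le M$ and $|g''|\le M$. The mapping $F$ is strongly monotone and Lipschitz, so it has a unique root, and $\|A^{-1}\|\le1$. The embedding $U\subset L^3(\Omega)$ shows that Assumption 1 holds on every ball around $\bar u$, with $L$ depending only on $M$ and $\Omega$.

Choose $B_0=F'(u^0)$. Then $\|E_0\|\le L\|e^0\|$, so (7) holds if $L\|e^0\|\le\frac1{20}$. Let $\iota:U\to L^2(\Omega)$ be the embedding. The growth of the Dirichlet eigenvalues gives $a_j(\iota)\le C_\Omega j^{-1/\nu}$. We have $B_0-A=\iota^*G\iota$, where $G$ is multiplication by $g'(u^0)-g'(\bar u)$. Hence (3) yields $a_{2j-1}(E_0)\le Ma_j(\iota)^2$, and Theorem 3 1) gives for Broyden's method
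$$\|e^k\|\le\big(Ck^{-2/\nu}\big)^k\|e^0\|,$$
with $C$ depending only on $M$ and $\Omega$. The exponents $2$, $1$ and $\frac23$ for $\nu=1,2,3$ all exceed the exponent $\frac12$ in (1).

The argument and the constants are unchanged if $U$ is replaced by a closed subspace with its own root. The bound therefore holds uniformly over all conforming Galerkin discretizations, provided the update uses the inner product of $H_0^1(\Omega)$.

## 5 Optimality of the rates

In this section $U=Y$, $u^0=0$ and $B_0=I$. A *deterministic method* is any rule that selects $u^k\in U$, for each $k\ge1$, as a function of $F(u^0),\dots,F(u^{k-1})$. Neither its memory nor its arithmetic is restricted.

**Theorem 4** *Let $U$ be infinite-dimensional and let all $\mu_j$ be positive. For every deterministic method there is an affine $F$ with invertible $A=F'$ such that $a_j(E_0)\le\mu_j$ for all $j$ and*
$$\|e^k\|\ge(1+2\mu_1)^{-k-1}\,\mu_1\cdots\mu_k\,\|e^0\|>0\qquad\forall k\ge1 .$$
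*For $U=\mathbb{R}^n$ the same holds for all $k\le(n-1)/2$.*

*Proof* Let $w_j:=\mu_j/(1+\mu_1)$ and fix a unit vector $z^0$. We construct orthonormal systems $(v^j)_{j\ge1}$ and $(z^j)_{j\ge0}$ and set
$$S:=\sum_{j\ge1}w_jz^j(v^j)^T,\qquad A:=I-S,\qquad F(u):=Au-z^0 .$$
The value $F(u^0)=-z^0$ is fixed from the outset. Suppose that $v^i$, $z^i$ and $F(u^i)$ are fixed for $i<j$, so that the method determines $u^j$. Choose a unit vector $v^j\perp v^1,\dots,v^{j-1}$ with $u^j\in\langle v^1,\dots,v^j\rangle$. Then choose a unit vector
$$z^j\perp z^0,\dots,z^{j-1},v^1,\dots,v^j .$$
This fixes $F(u^j)$ regardless of later choices. In $\mathbb{R}^n$ the choices are possible while $2j<n$, and we truncate the sum there.

We have $\|S\|\le w_1<1$, so $\|A^{-1}\|\le1+\mu_1$ and $\|A\|\|A^{-1}\|\le1+2\mu_1$. From $E_0=A^{-1}S$ we infer $a_j(E_0)\le\mu_j$.

Fix $k$ and write $u^k=\sum_{i=1}^k\xi_iv^i$, so that $F(u^k)=u^k-\sum_{i=1}^kw_i\xi_iz^i-z^0$. For $1\le j\le k+1$ put
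$$r_j:=\|F(u^k)\|+\Big(\sum_{i=j}^k\xi_i^2\Big)^{1/2}.$$
Taking the inner product of $F(u^k)$ with $z^0$ gives $1\le r_1$. Taking it with $z^j$ for $1\le j\le k$ gives $w_j|\xi_j|\le r_{j+1}$, because $z^j\perp v^1,\dots,v^j$. Hence
$$r_j\le r_{j+1}+|\xi_j|\le\Big(1+\frac1{w_j}\Big)r_{j+1}\le\frac{1+2\mu_1}{\mu_j}\,r_{j+1}.$$
It follows that $\|F(u^k)\|=r_{k+1}\ge(1+2\mu_1)^{-k}\mu_1\cdots\mu_k$. The claim results from $\|F(u^k)\|\le\|A\|\|e^k\|$ and $0<\|e^0\|\le\|A^{-1}\|$. $\square$

If $\mu_1\le\frac14$, these problems satisfy (7) with $L=0$. Thus Theorem 3 1) is sharp up to the value of $C$, and Theorem 3 2) is sharp up to the value of $\eta$. For polynomial decay the constant does not affect the leading term of the complexity.

**Corollary 4** *Let $U$ be infinite-dimensional, let $\alpha>0$ and $0<c_0\le\frac14$. Consider all $F$ that satisfy Assumption 1, (7) and $a_j(E_0)\le c_0j^{-\alpha}$ for all $j$. The least $k$ for which Broyden's method achieves $\|e^k\|\le\varepsilon\|e^0\|$ on all these problems is*
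$$\big(1+o(1)\big)\,\frac{\log(1/\varepsilon)}{\alpha\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .$$
*The minimum of the corresponding number over all deterministic methods has the same asymptotics.*

*Proof* By Lemma 2 and Theorem 3 1), the worst-case reduction factor of Broyden's method is at most $(Ck^{-\alpha})^k$. By Theorem 4, that of every deterministic method is at least $(ck^{-\alpha})^k$, where $c>0$ does not depend on the method. Both bounds equal $\exp(-\alpha k\log k+O(k))$. Solving for $k$ gives the claim. $\square$

## 6 Summary

We have shown that the local speed of Broyden's method is controlled by the singular values of the initial Jacobian error, independently of the dimension. If these are bounded by a sequence with $0<\mu_j\le D\mu_{2j}$, then the mean reduction factor over $k$ iterations is at most a constant times $\mu_k$. No deterministic method with one evaluation per iteration improves on this by more than a constant in the dimension-free worst case. For decay like $\exp(-bj^\gamma)$ we have found the optimal power $k^{1+\gamma}$ in the exponent. The same estimates extend the dimension reduction for mixed linear–nonlinear systems to inexact initialization.

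The rates hold for the Broyden–like method if unit parameters occur with bounded gaps. We have not decided whether Theorem 3 1) remains true for a constant parameter $\sigma\ne1$, nor determined the best constant $\eta$ in Theorem 3 2).
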